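\documentclass[11pt,english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}
\usetikzlibrary{automata,arrows}

\def\cM{\mathcal M}
\def\cW{\mathcal W}
\def\cR{\mathcal R}
\def\EE{\mathbb E}
\def\one{\mathbf 1}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\OPT}{\operatorname{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Best Achievable Price of Anarchy in\\ Dynamic Matching of Romantic Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dating site earns from visits, and each lasting match it arranges costs it two visitors. Two remedies have been suggested: users could behave differently, or sites could compete. We determine how far these remedies can go in a stochastic matching market that unfolds over time. Users commit to a rule for visiting sites. Equally informed sites then maximize their discounted visits, and may weaken the matches they offer. No pair is introduced twice, and a worthless introduction looks like no introduction. We show that the best Price of Anarchy over all rules equals the value of a scheduling problem in which the market no longer appears. For long horizons and discount factors near one, this value tends to $1/4$ for a monopoly, and to the same $1/4$ for any fixed number of competitors. Entry raises it. With $\lambda$ new sites per discounting horizon, the limit is $\frac14+\frac{3-\ln4}{4}\lambda$ for $\lambda\le1/\ln4$, and $\lambda(1-e^{-1/\lambda})$ otherwise. We also study markets in which matches cannot be weakened, succeed with probability at most $1/2$, and are visible and repeatable. If users act on their own dating histories, the limiting loss there is $\Theta(1/(1+\lambda))$, again for any number of incumbents.
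\end{abstract}

Online dating has placed an algorithm between people and their prospective partners. The site knows who is available and who is likely to get along with whom, while a user sees only the dates that the site arranges. The site also lives on attention, and its successes take that attention away. It therefore has a reason to offer matches that will not last, and a user who receives such matches cannot tell whether better ones were available.

Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan~\cite{abeliuk} described this as planned obsolescence and measured its cost by the Price of Anarchy~\cite{kp}. In their model, a user who receives utility $u$ returns with a given probability $q(u)$. They bound the Price of Anarchy in terms of $q$ and draw two lessons. First, the loss is governed by the behavior of users, so better behavior should reduce it. Second, competition should act as an invisible hand that aligns a site with its users. Their model leaves the reach of both lessons open, because $q$ is fixed and the competing site makes no decisions. We ask:

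\emph{If users adopt the best possible behavior, and can play any number of strategic sites against one another, how much of the optimal welfare can they secure?}

The difficulty is that users have only one instrument. A visit is both their way of meeting someone and their payment to the site. Frequent visitors are too valuable for the site to lose, and infrequent visitors miss their chances. Nor can success be rewarded afterwards, since a happy couple has left.

This paper answers the question for a dynamic market in which users can commit to their behavior and all sites have the same information. The main model lets sites weaken a match, forbids introducing a pair twice, and treats a worthless match like no match. Theorem~\ref{t1} reduces the problem exactly to the choice of a random calendar of visits. Theorem~\ref{t2} solves this scheduling problem, up to an error that vanishes as the discount factor tends to one. Users who know nothing about the market can secure a quarter of the optimal welfare from a monopolist. Over a long horizon they cannot guarantee more, and no fixed number of rivals helps. The guarantee depends instead on how often users can move to a site that they have never used. Theorem~\ref{t3} removes the three conventions of the main model. It shows that entry still determines the order of the loss, for users who act on their own dating histories and dates that succeed with probability at most $1/2$. All proofs are in the Supplementary Information.

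\section{Dynamic Algorithmic Matching}

We use a time-varying version of stochastic matching~\cite{chen}. A \emph{market} with horizon $T$ has finite sets $\cM$ of men and $\cW$ of women, and an exogenous random sequence of \emph{news} $\theta_1,\dots,\theta_T$. The news takes finitely many values and may be arbitrarily correlated over time. In period $t$, it specifies a set $E_t\subseteq\cM\times\cW$ of available pairs, and two numbers $w^t_{ij},v^t_{ij}\in[0,1]$ for each of them.

A matchmaker who introduces an available pair of single users arranges a \emph{date}, and chooses its \emph{durability} $u\in[0,w^t_{ij}]$. This is the counterpart of the fractional assignment in~\cite{abeliuk}, and choosing $u<w^t_{ij}$ is planned obsolescence. With probability $u$, independently of everything else, the date leads to a lasting match, which we call a \emph{marriage}. The two users then leave for good, and the marriage contributes $v^t_{ij}$ to social welfare. Otherwise they stay single. The dates of one period must form a matching. As in~\cite{chen} and in the experiment of~\cite{abeliuk}, no pair may be introduced twice. Any impatience of the users can be included in the values $v^t_{ij}$.

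A \emph{fair} agent sees the news as it arrives and has access to all single users in every period. We write $\OPT$ for the largest expected welfare that it can achieve.

\subsection{Modeling Sites and Their Users}

Sites $1,\dots,K_t$ exist in period $t$, where $1\le K_1\le K_2\le\cdots$. Each period begins with the news and an independent public signal $\xi_t$, uniform on $[0,1]$. Every single user then visits at most one site, and every site arranges dates among its own visitors. Dates end after period $T$, but visits may continue. The sites have discount factor $\gamma\in(0,1)$, and we write $\epsilon:=1-\gamma$. Site $a$ maximizes its \emph{engagement}
\[
\EE\sum_{t\ge1}\epsilon\gamma^{t-1}\cdot(\text{number of visitors to $a$ in period $t$}).
\]
Thus a user who visits in every period after $t$ is worth $\gamma^t$. We assume the following.
\begin{itemize}
\item[(A1)] All sites know the market and observe the news, the signals, the visits and all past dates. Users do not observe the news.
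\item[(A2)] Users commit to a \emph{rule}, which is known to the sites. It determines the visits in period $t$ as a measurable function of $\xi_1,\dots,\xi_t$ and of the record of earlier dates. It may depend on $T$, $\gamma$, $(K_t)$ and the set of users.
\item[(A3)] For each date with $u>0$, the record shows its period, site, partners, durability, value and outcome. A date with $u=0$ leaves no record.
\end{itemize}
The last convention follows~\cite{abeliuk}, where a worthless match and no match both give utility zero and provoke the same response. A rule may coordinate all users. We call it \emph{local} if each user has a strategy that does not depend on who else is in the market, and that uses only the public signals, her own recorded dates, and what her partners told her on those dates.

A rule and a market define a dynamic game among the sites. By an \emph{equilibrium} we mean a subgame-perfect equilibrium of this game, possibly mixed.

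\begin{definition}[Price of Anarchy]
For a rule $\cR$, let $\PoA(\cR)$ be the infimum of the ratio of expected welfare to $\OPT$, over all markets with horizon $T$ and $\OPT>0$ and over all their equilibria. We set $\PoA(\cR)=0$ if some market has no equilibrium. The best achievable Price of Anarchy is
\[
\PoA^*_T:=\sup_{\cR}\PoA(\cR).
\]
\end{definition}

\section{Bounds on the Best Price of Anarchy}\label{sec:bounds}

Our first result says that only two things matter: how often users show up, and how much the site they visit stands to lose if they marry.

A \emph{calendar} is a sequence $(a_t,x_t)_{t\ge1}$. Here $a_t\in\{1,\dots,K_t\}$ is the site \emph{in charge}, and $x_t\in\{0,1\}$ says whether users visit it in period $t$. We require $a_1\le a_2\le\cdots$, so a site is in charge for at most one interval, called its \emph{term}. The \emph{stake} in period $t$ is the value of the visits that remain in the current term:
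\begin{equation}\label{eq:stake}
s_t:=\epsilon\sum_{r>t:\ a_r=a_t}\gamma^{r-t-1}x_r\ \in[0,1].
\end{equation}

\begin{theorem}\label{t1}
Under (A1)--(A3), for all $T$, $\gamma$ and $(K_t)$,
\begin{equation}\label{eq:main}
\PoA^*_T=\sup\ \min_{1\le t\le T}\EE\big[x_t(1-s_t)\big],
\end{equation}
where the supremum is over random calendars. Local rules come arbitrarily close to this value. Conversely, every rule has a market with one man and one woman in which no Nash equilibrium attains a larger fraction of $\OPT$.
\end{theorem}

The rule behind the theorem insures the site in charge against its own success. Fix a random calendar, which the users draw from $\xi_1$, and a small $\eta\in(0,1)$. Let
\[
\rho_t:=(1-\eta)(1-s_t).
\]
A single user is \emph{searching}, \emph{loyal} to some site, or \emph{gone}. Everyone starts out searching. A searching user visits $a_t$ if $x_t=1$, and stays home otherwise. A user who is loyal to site $a$ visits it in every period. A user who is gone never visits.

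A date in period $t$ is \emph{proper} if both partners are searching and $0<u\le\rho_t$. After a proper date of value $v$, let $p:=u/\rho_t$. The two partners move together, as in Figure~\ref{fig:rule}:
\begin{itemize}
\item they marry with probability $u$;
\item they keep searching with probability $1-p$;
\item for each $a\le a_t$, they become loyal to $a$ with probability $\one[a=a_t]\,ps_t+\eta2^{-a}\gamma^{T-t}uv$;
\item they are gone with the remaining probability.
\end{itemize}
This is a distribution, because $p-u-ps_t=\eta p(1-s_t)\ge\eta u$. When the date fails, the partners choose among the other outcomes with a coin read from $\xi_{t+1}$, independent across pairs. All other dates with $u>0$ are \emph{improper}, and if such a date fails, both partners are gone. Dates with $u=0$ change no one's state.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=latex,auto,every edge/.append style={thick},
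  every state/.style={minimum size=1.8cm,font=\small}]
\node[state] (s) at (0,0) {searching};
\node[state] (m) at (-4.5,0) {married};
\node[state] (l) at (4.5,0) {loyal};
\path (s) edge node[above]{$u$} (m)
          edge node[above]{$\frac{s_t}{1-s_t}\,u$} (l)
          edge[loop above] node{$1-\frac{u}{1-s_t}$} (s);
\end{tikzpicture}
\caption{Transitions after a proper date of durability $u$, in the limit $\eta\to0$.}\label{fig:rule}
\end{figure}

The term $ps_t$ repays the stake that the site loses when the pair stops searching. The small bonus then makes the site in charge, and each of its predecessors, maximize the expected value of all future proper dates. Such a site weighs the effect of a date on everyone else, although the users never learn what that effect is.

\begin{example}\label{ex:mono}
Suppose that there is one site, and that searching users visit it every second period, with a random parity. On the days of their visits, $s_t=\gamma/(1+\gamma)$. Hence $\EE[x_t(1-s_t)]=1/(2+2\gamma)>1/4$ for all $t$. Users miss half of their opportunities, and about half of those who stop searching become loyal customers instead of spouses.
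\end{example}

\subsection{The Limits of the Invisible Hand}

We now solve the scheduling problem in~\eqref{eq:main}. The natural unit of time is the discounting horizon $1/\epsilon$. Define
\[
f(\lambda):=\begin{cases}
\dfrac14+\dfrac{3-\ln4}{4}\,\lambda&\text{if }0\le\lambda\le1/\ln4,\\[8pt]
\lambda\big(1-e^{-1/\lambda}\big)&\text{if }\lambda\ge1/\ln4.
\end{cases}
\]
An industry has \emph{$k$ incumbents and entry rate $\lambda=1/(\epsilon L)$} if $K_t=k+\lceil t/L\rceil$, so that a new site opens every $L$ periods. It has entry rate $\lambda=0$ if $K_t=k$ for all $t$.

\begin{theorem}\label{t2}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] With any number $k\ge1$ of incumbents and entry rate $\lambda$, the value $\PoA^*_T$ is nonincreasing in $T$, and
\[
f(\lambda)-\epsilon\ \le\ \lim_{T\to\infty}\PoA^*_T\ \le\ f(\lambda)+2\epsilon.
\]
\item[(ii)] With $k\ge2$ incumbents and no entry, for every $T$,
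\[
f\Big(\frac1{\epsilon\lceil T/(k-1)\rceil}\Big)-\epsilon\ \le\ \PoA^*_T\ \le\ f\Big(\frac{k}{\epsilon T}\Big)+2\epsilon.
\]
\end{itemize}
\end{theorem}

Two conclusions follow. First, Example~\ref{ex:mono} is optimal in the long run, up to $2\epsilon$, however many incumbents there are. Second, competitors are a resource that gets used up. By part (ii), many rivals do help over a bounded horizon, and they help about as much as the same number of entrants spread over that horizon.

The reason is that a site can spoil a promising pair by introducing them at the wrong time, before a rival does so at the right time. Users must therefore compensate every site they have visited for all the visits it still expects. Dividing their attention among many sites leaves this total unchanged. The total falls only if future attention goes to sites that have not yet had a chance to interfere.

\begin{example}
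As $\gamma\to1$, the long-run guarantee is $0.25$ without entry. It is about $0.45$, $0.63$, $0.79$ and $0.91$ at entry rates $1/2$, $1$, $2$ and $5$. For large $\lambda$, the loss $1-f(\lambda)$ is asymptotic to $1/(2\lambda)$.
\end{example}

The upper bounds do not rest on the users' ignorance of the market. The proof gives a single market with $\OPT=1$ in which they hold for every rule. In that market, a couple is a perfect match in one uniformly random period, which only the sites know.

\section{Transparent Markets}

The upper bound in Theorem~\ref{t1} uses three features of the model: sites can weaken a match, a pair meets only once, and a wasted introduction goes unnoticed. One may suspect that competition would restore efficiency without them. For local rules, it does not.

A market is \emph{transparent} if every date has durability exactly $w^t_{ij}$, pairs may be introduced repeatedly, and all dates are recorded. We also require $w^t_{ij}\le1/2$, so that every date leaves a substantial chance of rewarding the site. Let $\PoA^{\rm tr}_T$ be the best Price of Anarchy of a local rule over transparent markets with horizon $T$.

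\begin{theorem}\label{t3}
Assume (A1) and (A2). With any number $k\ge1$ of incumbents and entry rate $\lambda$,
\[
\liminf_{T\to\infty}\big(1-\PoA^{\rm tr}_T\big)\ \ge\ \frac1{18(1+2\lambda)}-\frac\epsilon3 .
\]
If $\lambda\ge2$, then $1-\PoA^{\rm tr}_T\le1/(2\lambda)$ for every $T$.
\end{theorem}

Here the power to interfere comes from the matching constraints alone. A single woman can be the fallback partner whose presence makes it efficient for many other couples to marry. If she marries early, efficiency requires those couples to wait. Any rule that makes later sites nearly efficient therefore lets an earlier site keep many users single by arranging one marriage. The users who are harmed never see that marriage, and the two who do see it have too little attention to deter it.

\section{Related Work}

Our starting point is~\cite{abeliuk}. Its lemma on competition shows that a site's preferred utility for one user tends to the maximum as departures to a rival become permanent. The rival there is a state of a Markov chain. Our results concern a different game, in which all sites are strategic, and do not contradict that lemma.

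The incentive to retain unmatched users also appears in economic models with prices. Wu, Zhang and Padmanabhan~\cite{wu} analyze when matchmakers, including competing ones, choose a less effective technology. Antler, Bird and Fershtman~\cite{antler} find that a platform lacks incentives to improve information on compatibility, and Gieselmann~\cite{gieselmann} shows that a monopolist lowers match quality to prolong search. In a model of information provision, H\'ebert and Zhong~\cite{hebert} show that engagement maximization leaves no surplus to a user who cannot commit in advance. We ask instead for the best worst-case guarantee over all user behaviors.

Our users face a delegation problem without money~\cite{av}. Approximation guarantees are known for delegated search with one agent~\cite{kk}, with online options~\cite{braun}, and with several agents~\cite{hrs}. In those problems a principal selects one solution, and the agents' rewards do not come from her continued search. Bird and Frug~\cite{bird} and Curello and Sinander~\cite{curello} study dynamic rewards for revealing privately observed opportunities. The latter show that the agent should be kept indifferent about disclosure, and our insurance term applies the same principle. Fixing an agent's total reward in order to neutralize its bias is also the idea behind Frankel's discounted quotas~\cite{frankel}. What our setting adds is that the reward is also the means of access, that dates interact through a matching market, and that several agents can interfere with one another. Finally, imitating a benchmark with scaled-down probabilities is familiar from online rounding~\cite{alaei}, and premature introductions recall the unraveling studied by Roth and Xing~\cite{roth}.

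\section{Discussion and Open Problems}

Our results separate the loss that better behavior can remove from the loss that comes with paying a matchmaker in attention. In the main model, local rules secure a constant share of the optimum in every market, and coordination among users cannot improve the guarantee. In the long run, it improves with the turnover of sites. This suggests that the number of firms is an incomplete measure of the discipline in a dating industry.

The optimal rule is a benchmark, and we do not claim that people follow it. It needs users who can commit and who observe the durability and value of their own dates. It also needs equally informed sites that respond to very small rewards. It remains open what can be guaranteed when sites optimize only approximately, learn about users from their dates, or can send users free-form messages. For transparent markets we have found only the order of the loss. Its exact value is open, as is the power of non-local rules in those markets.

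\newpage
\section*{Supplementary Information}
\subsection*{Supplementary Proofs}

We will use the following recursion, which is immediate from~\eqref{eq:stake}:
\begin{equation}\label{eq:rec}
s_t=\one[a_{t+1}=a_t]\,(\epsilon x_{t+1}+\gamma s_{t+1}).
\end{equation}

\subsubsection*{Proof of Theorem~\ref{t1}}

We first analyze the local rule of Section~\ref{sec:bounds}. Give each proper date a \emph{credit} of $uv$, and all other dates a credit of zero. Expected welfare is at least the expected total credit.

Fix the realized calendar. Consider one decision maker who, in every period $r\le T$ with $x_r=1$, arranges dates with $u\le\rho_r$ among the searching users. Let $U_t$ be the largest expected credit that it can collect from period $t$ on, with $U_{T+1}=0$. This is a function of the news up to $t$, the set $S$ of searching users, and the set of pairs in $S$ that have already been introduced. The maximum is attained by backward induction, since each step maximizes a continuous function over finitely many compact boxes. Moreover, $U_t$ is \emph{monotone}: it does not decrease if $S$ grows or if fewer pairs have been introduced, since extra options can be ignored.

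Let $n_a$ be the number of users who are loyal to site $a$ when the sites move in period $t$. Define
\[
C_{a,t}:=n_a+\one[a=a_t]\,s_t|S|,\qquad \tau_a:=\eta2^{1-a}\gamma^T>0 .
\]

\begin{claim}\label{c:align}
An equilibrium exists. In every equilibrium, whenever the sites are about to move in period $t$, the expected credit still to come is $U_t$. Moreover, each site $a\le a_t$ expects the payoff $\gamma^tC_{a,t}+\tau_aU_t$ from the periods after $t$.
\end{claim}
\begin{proof}
We use backward induction. For $t=T+1$ no dates remain, and the statement follows from~\eqref{eq:stake}. Suppose that it holds for $t+1$. Only the sites $a\le a_t$ can have visitors in period $t$. Let $n_a'$ and $S'$ describe the users at the start of period $t+1$. Adding the visits of that period to the payoff given by the induction hypothesis, site $a\le a_t$ receives
\[
\epsilon\gamma^t\big(n_a'+\one[a=a_{t+1}]x_{t+1}|S'|\big)+\gamma^{t+1}\big(n_a'+\one[a=a_{t+1}]s_{t+1}|S'|\big)+\tau_aU_{t+1}.
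\]
By~\eqref{eq:rec}, this equals
\begin{equation}\label{eq:next}
\gamma^t\big(n_a'+\one[a=a_t]s_t|S'|\big)+\tau_aU_{t+1}.
\end{equation}
A proper date removes two users from $S$ with probability $p$. Its expected effect on the first term of~\eqref{eq:next} is therefore
\[
2\gamma^t\Big(\one[a=a_t]ps_t+\eta2^{-a}\gamma^{T-t}uv-\one[a=a_t]ps_t\Big)=\tau_auv .
\]
A date with $u=0$ has no effect on that term. An improper date weakly lowers it for the site that arranges the date, and leaves it unchanged for the others. So for any actions in period $t$, the expected payoff of site $a$ is
\begin{equation}\label{eq:pay}
\gamma^tC_{a,t}-\Lambda_a+\tau_aQ,\qquad Q:=(\text{credit of period }t)+\EE\,U_{t+1}.
\end{equation}
Here $\Lambda_a\ge0$ depends only on the improper dates of site $a$, and is zero if there are none.

The quantity $Q$ depends only on the action of site $a_t$, because the other sites host only loyal users, who never search again. By monotonicity, deleting the improper dates from that action does not decrease $Q$. Hence $Q\le U_t$, and some action without improper dates attains $Q=U_t$. By~\eqref{eq:pay}, the actions are mutual best responses exactly when, almost surely, $Q=U_t$ and every $\Lambda_a=0$. Such actions exist, and they give both statements for period $t$.
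\end{proof}

\begin{claim}\label{c:sim}
$\EE\,U_1\ge(1-\eta)\min_{t\le T}\EE[x_t(1-s_t)]\cdot\OPT$.
\end{claim}
\begin{proof}
Fix the calendar. The decision maker simulates an optimal fair agent on the true news. Suppose that the simulated agent arranges a date of durability $u^*$ and value $v$ in period $t$.
\begin{itemize}
\item If $x_t\rho_tu^*>0$, the decision maker introduces the same pair with durability $u=\rho_tu^*$. It declares them married in the simulation exactly when they stop searching. This has probability $p=u^*$.
\item Otherwise it arranges no real date, and declares them married in the simulation with probability $u^*$, using its own coin.
\end{itemize}
Users who are single in the simulation are always searching, and a pair is really introduced only if it is introduced in the simulation. So the real dates are feasible and proper.

For every calendar, the simulated dates succeed independently with the right probabilities. The simulation thus has the law of the optimal fair process. Let $\OPT_t$ be the expected welfare that this process creates in period $t$. Each simulated date earns the credit $x_t\rho_tu^*v$, so the expected credit given the calendar is $\sum_tx_t\rho_t\OPT_t$. Averaging over the calendar proves the claim.
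\end{proof}

Letting $\eta\to0$, Claims~\ref{c:align} and~\ref{c:sim} show that local rules approach the right-hand side of~\eqref{eq:main}.

For the converse, fix any rule, one man and one woman. Their \emph{blank} visits are those they make if the record stays empty forever. These depend only on the public signals. Let $\alpha_t=a$ if both blank visits in period $t$ go to site $a$, and let $\alpha_t=0$ if there is no such site. Put
\[
D_t:=\{\alpha_1,\dots,\alpha_t\}\setminus\{0\},\qquad x_t:=\one[\alpha_t\ne0],\qquad a_t:=\max\{1,|D_t|\}.
\]
This is a random calendar, since $|D_t|\le K_t$.

For $r\le T$, define \emph{market $r$} as follows. The pair is available in periods $1,\dots,r$, with $w=0$ before period $r$ and $w=v=1$ in period $r$. Then $\OPT=1$, and expected welfare is the probability of marriage.

\begin{claim}\label{c:upper}
In every Nash equilibrium of market $r$, the probability of marriage is at most $\EE[x_r(1-s_r)]$.
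\end{claim}
\begin{proof}
The visits up to period $r$ are blank, whatever the sites do. Let $y_a$ be the realized payoff of site $a$ from the periods after $r$, divided by $2\gamma^r$. Let $\bar y_a$ be the same quantity for the blank visits. Let $A$ be the event that a date with $u>0$ takes place. Outside $A$ we have $y_a=\bar y_a$, and on $A$ we have $x_r=1$.

Site $a$ can deviate by introducing the pair with $u=0$ at its first opportunity. If $a\in D_r$, the record then stays empty and the site gets $\bar y_a$. If $a\notin D_r$, the site never has a choice to make, and nothing changes. The event $\{a\in D_r\}$ depends only on the signals, so the equilibrium condition gives
\[
\EE\big[\one[a\in D_r](y_a-\bar y_a)\big]\ge0 .
\]
Summing over $a$, and using $y_a=\bar y_a$ outside $A$, we obtain
\[
\EE\Big[\one_A\sum_{a\in D_r}y_a\Big]\ \ge\ \EE\Big[\one_A\sum_{a\in D_r}\bar y_a\Big]\ \ge\ \EE[\one_As_r].
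\]
For the last inequality, suppose that $x_r=1$. Any $t>r$ with $a_t=a_r$ and $x_t=1$ then has $D_t=D_r$, so both blank visits in period $t$ go to a site in $D_r$.

Finally, $\sum_ay_a\le1$ always, and $\sum_ay_a=0$ if the pair marries. Therefore
\[
\Pr(\text{marriage})\le\EE\Big[\one_A\Big(1-\sum_{a\in D_r}y_a\Big)\Big]\le\EE[\one_A(1-s_r)]\le\EE[x_r(1-s_r)].\qedhere
\]
\end{proof}

The calendar does not depend on $r$. Choosing the worst $r\le T$ completes the proof of Theorem~\ref{t1}.\qed

\subsubsection*{Proof of Theorem~\ref{t2}}

We bound every calendar by a potential function, and then construct calendars that nearly meet the bound. We write $z_+:=\max\{z,0\}$.

\begin{claim}\label{c:pot}
Every calendar satisfies $\frac1T\sum_{t\le T}x_t(1-s_t)\le f\big(K_T/(\epsilon T)\big)+2\epsilon$.
\end{claim}
\begin{proof}
Fix $g\in[1/4,1]$. Define $\Phi$ on $[0,1]$ by $\Phi(0)=0$ and
\[
\Phi'(s)=1-\frac g{1-s}\quad\text{for }s\le1-g,\qquad \Phi'(s)=0\quad\text{for }s\ge1-g .
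\]
Then $0\le\Phi\le1-g+g\ln g$, and $\Phi'$ is Lipschitz with constant $1/g\le4$. For $x\in\{0,1\}$ and $s\in[0,1]$,
\begin{equation}\label{eq:hjb}
x(1-s)\le g+\Phi'(s)(x-s).
\end{equation}
Indeed, for $x=1$ the right-hand side is $g+(1-s-g)_+$. For $x=0$ the inequality is trivial if $s\ge1-g$. Otherwise it is equivalent to $s(1-s)\le g$, which holds since $g\ge1/4$.

Let $\hat s_t:=s_t+\epsilon(x_t-s_t)$. By~\eqref{eq:hjb} and Taylor's theorem,
\[
x_t(1-s_t)\le g+2\epsilon+\frac{\Phi(\hat s_t)-\Phi(s_t)}\epsilon .
\]
By~\eqref{eq:rec}, $\hat s_t=s_{t-1}$ unless $t$ begins a term. The differences therefore telescope within each term, and at most $K_T$ terms begin by period $T$. With $\kappa:=K_T/(\epsilon T)$, the average in the claim is at most
\[
g+\kappa(1-g+g\ln g)+2\epsilon .
\]
Choosing $g=\max\{1/4,e^{-1/\kappa}\}$ gives $f(\kappa)+2\epsilon$.
\end{proof}

\begin{claim}\label{c:cal}
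For every integer $L\ge1$, there is a random calendar with $a_t\le1+\lceil(t-1)/L\rceil$ and $\EE[x_t(1-s_t)]\ge f\big(1/(\epsilon L)\big)-\epsilon$ for all $t$.
\end{claim}
\begin{proof}
Let the first term have a length uniform in $\{1,\dots,L\}$, and let all later terms have length $L$. For each $t$, the number $m$ of periods that follow $t$ in its term is then uniform in $\{0,\dots,L-1\}$.

Put $\ell:=\epsilon L$. If $\ell\le\ln4$, let $\sigma(y):=1-e^{-y}$ on $[0,\ell]$. Otherwise let
\[
\sigma(y):=\begin{cases}
1-e^{-y}&0\le y\le\ln2,\\
1/2&\ln2\le y\le\ell-\ln2,\\
1-e^{\ell-y}/4&\ell-\ln2\le y\le\ell .
\end{cases}
\]
In both cases $\sigma$ is continuous, and $0\le\sigma'\le1-\sigma$ away from the breakpoints. The integral $\int_0^\ell(\sigma+\sigma')(1-\sigma)\,dy$ equals $1-e^{-\ell}$ in the first case and $\frac12+\frac{\ell-\ln4}4+\frac14$ in the second. In both cases this is $\ell f(1/\ell)$.

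Write $\sigma_m:=\sigma(m\epsilon)$. In a period with $m$ periods left in its term, set $x_t=1$ independently with probability
\[
\bar x_m:=\sigma_m+\frac{\sigma_{m+1}-\sigma_m}\epsilon\in[0,1].
\]
Since $\sigma_0=0$ and $\sigma_{m+1}=\epsilon\bar x_m+\gamma\sigma_m$, recursion~\eqref{eq:rec} gives $\EE[s_t\mid m]=\sigma_m$. Given $m$, the variables $x_t$ and $s_t$ are independent. On $[m\epsilon,(m+1)\epsilon]$ we have $\sigma-\epsilon\le\sigma_m\le\sigma$, and so
\begin{align*}
\EE[x_t(1-s_t)]&=\frac1L\sum_{m=0}^{L-1}\bar x_m(1-\sigma_m)
=\frac1\ell\sum_{m=0}^{L-1}\int_{m\epsilon}^{(m+1)\epsilon}(\sigma_m+\sigma')(1-\sigma_m)\,dy\\
&\ge\frac1\ell\int_0^\ell(\sigma+\sigma')(1-\sigma)\,dy-\epsilon=f(1/\ell)-\epsilon.\qedhere
\end{align*}
\end{proof}

The right-hand side of~\eqref{eq:main} is nonincreasing in $T$. Theorem~\ref{t1} and Claim~\ref{c:pot} give the upper bound in (ii). They also give the one in (i), since $K_T/(\epsilon T)\to\lambda$ and $f$ is continuous. The lower bound in (i) follows from Claim~\ref{c:cal} if $\lambda>0$, and from Example~\ref{ex:mono} if $\lambda=0$. For the lower bound in (ii), take $L=\lceil T/(k-1)\rceil$ in Claim~\ref{c:cal}, so that $a_T\le k$. For $t>T$ set $a_t=a_T$ and $x_t=0$, which can only lower the stakes.\qed

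\medskip
Claim~\ref{c:pot} bounds an average over periods. The upper bounds therefore hold, for every rule, in the single market where the first news item selects market $r$ uniformly from $r=1,\dots,T$.

\section*{Supplementary Text - Bounds for Transparent Markets}

We prove Theorem~\ref{t3}. In a transparent market, each site has finitely many actions in each of finitely many periods, and observes all past play. Equilibria therefore exist under every rule, by backward induction with a measurable choice of a mixed Nash equilibrium at each history. The same construction extends equilibria that have been prescribed on disjoint subgames.

\subsubsection*{The guarantee for $\lambda\ge2$}

Use the terms of Claim~\ref{c:cal} with $x_t=1$ throughout. Then $1-s_t=\gamma^m\ge1-\epsilon m>1/2$, because $m<L$ and $\epsilon L\le1/2$. For small $\eta$ we thus have $\rho_t\ge1/2$, and every date of positive durability between searching users is proper. The proof of Claim~\ref{c:align} applies with the new action sets.

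In Claim~\ref{c:sim}, we replace weakening by randomization. Each simulated date, of durability $w$, is really arranged with probability $\rho_t$, independently of the others. The pair is declared married in the simulation exactly when it stops searching. This has probability $\rho_t\cdot w/\rho_t=w$, and the expected credit is $\rho_twv$, as before. Letting $\eta\to0$, we get
\[
\PoA^{\rm tr}_T\ge\frac1L\sum_{m=0}^{L-1}(1-\epsilon m)\ge1-\frac1{2\lambda}.
\]

\subsubsection*{The loss of every local rule}

Fix a local rule with Price of Anarchy $1-\delta$ over transparent markets with horizon $T$. Let $\beta_i(t)$ be the site that user $i$ visits in period $t$ if she has had no dates, with $0$ for no visit. By locality, it depends only on the public signals. Fix a man $i_0$ and a woman $j_0$, and define $\alpha_t$ and $D_t$ from their blank visits as before, with $D_0=\emptyset$.

Consider the market whose only possible date is between a man $i$ and a woman $j$ in period $t\le T$. The guarantee of the rule implies $\Pr(\beta_i(t)=\beta_j(t)\ne0)\ge1-\delta$. Apply this to $(i_0,j_0)$, and to any other user paired with $i_0$ or $j_0$. We obtain, for every user $i$,
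\begin{equation}\label{eq:sync}
\Pr(\beta_i(t)=\alpha_t\ne0)\ge1-2\delta .
\end{equation}

Choose $b$, depending only on $\gamma$, with $\sum_{m=0}^{b-1}2^{-m-1}\gamma^m\ge1-\epsilon$. This is possible because the full series equals $1/(1+\epsilon)$. Fix $r\le T-b$ and a large integer $N$. We define two markets, in which all available pairs have $w=1/2$.
\begin{itemize}
\item Market $H$ has $N$ couples $(i_n,j_n)$, $n=1,\dots,N$, and one more man $i^*$. Each couple is available in the periods $t=r,\dots,r+b-1$, with value $\gamma^{t-r}/(4N)$. In period $r+b$ the news reveals a uniformly random index $n$, and only the pair $(i^*,j_n)$ is available, with value $1$.
\item Market $G$ adds $i_0$ and $j_0$ to $H$. The pair $(i_0,j_0)$ is available in every period before $r$, with value $0$. In period $r+b$, the pair $(i^*,j_0)$ is also available, with value $1$.
\end{itemize}
Fix an equilibrium of $H$. By locality, once $i_0$ and $j_0$ have married each other, the rest of $G$ is the same game as $H$. We choose an equilibrium of $G$ that follows the fixed equilibrium of $H$ in all these subgames.

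Let $\mu$ be the fraction of the $N$ couples that marry. Let $Y\le\mu$ be the average of $\gamma^{t-r}$ over these couples, where $t$ is the period in which a couple marries, and a couple that does not marry counts as zero. The couples contribute $Y/4$ to welfare. Put $\Delta:=3\delta+\epsilon$.

\begin{claim}\label{c:forced}
In $H$, the expected fraction of the $N$ couples that ever date each other is at most $4\delta$. In $G$, we have $\EE[1-Y]\le\Delta$, and $i_0$ and $j_0$ date with probability at most $2\Delta$.
\end{claim}
\begin{proof}
In $H$ we have $\OPT\ge1/2$. The index revealed in period $r+b$ is independent of the past, so expected welfare is at most $\EE[\mu/4+(1-\mu)/2]=1/2-\EE\mu/4$. Hence $\EE\mu\le2\delta$. A first date ends in marriage with probability $1/2$, which gives the first statement.

In $G$, a fair agent can introduce each couple repeatedly and keep $j_0$ for $i^*$. So $\OPT\ge(1-\epsilon)/4+1/2$, and equilibrium welfare is at least $(1-\delta)(3-\epsilon)/4\ge(3-\Delta)/4$. It is also at most $\EE Y/4+1/2$, which gives $\EE[1-Y]\le\Delta$.

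Given the history before period $r+b$, expected welfare is at most $3/4$. If $j_0$ has married $i_0$, it is at most $1/2$, as in $H$. That marriage therefore has probability at most $\Delta$, and a date between them has probability at most $2\Delta$.
\end{proof}

The next claim says that a good rule must direct nearly all future visits to unused sites.

\begin{claim}\label{c:fresh}
$\displaystyle\sum_{t=r+1}^T\epsilon\gamma^{t-r-1}\Pr\big(\alpha_t\in D_{r-1}\cup\{0\}\big)\le18\delta+4\epsilon$.
\end{claim}
\begin{proof}
Run the equilibria of $G$ and $H$ with the same public signals, and independently otherwise. Let $I_a$ and $J_a$ be the payoffs of site $a$, in $G$ and in $H$ respectively, from the visits of the $N$ couples after period $r$, divided by $2N\gamma^r$. Married users do not visit, so $\sum_aI_a\le1-Y$ in $G$.

Let $B_a$ be the event that $a\in D_{r-1}$ and that, in $G$, users $i_0$ and $j_0$ have not dated before the first period with $\alpha_t=a$. On $B_a$ they both visit site $a$ in that period, and the site can deviate by introducing them. They then marry with probability $1/2$, after which play follows the equilibrium of $H$. The visits of the $N$ couples up to period $r$ are unaffected by the deviation. The three remaining users are worth at most $3$ in total, and all payoffs are nonnegative. Since the deviation is not profitable,
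\[
\frac12\EE[\one_{B_a}J_a]\le\EE I_a+\frac3{2N\gamma^r}.
\]
Summing over $a\le K_r$ and using Claim~\ref{c:forced}, we get
\begin{equation}\label{eq:dev}
\EE\sum_a\one_{B_a}J_a\le2\Delta+\frac{3K_r}{N\gamma^r}.
\end{equation}

Now choose independently a uniformly random user $i$ from the $N$ couples, and a period $t>r$ with probability $\epsilon\gamma^{t-r-1}$. If $t\le T$ and $\alpha_t\in D_{r-1}\cup\{0\}$, then at least one of four events occurs.
\begin{enumerate}
\item We have $t\le T$, and $\beta_i(t)=\alpha_t\ne0$ fails. By~\eqref{eq:sync}, this has probability at most $2\delta$.
\item Users $i_0$ and $j_0$ date in $G$. This has probability at most $2\Delta$.
\item User $i$ has a date in $H$. Allowing for the date with $i^*$, this has probability at most $4\delta+1/(2N)$.
\item In $H$, user $i$ visits in period $t$ a site $a$ for which $B_a$ holds. The probability of this event is the left-hand side of~\eqref{eq:dev}.
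\end{enumerate}
As $N\to\infty$, these bounds add up to $6\delta+4\Delta=18\delta+4\epsilon$. The sum in the claim does not depend on $N$.
\end{proof}

It remains to observe that unused sites are scarce. Let $h:=\lfloor T/2\rfloor$, and take $T$ large enough that $h\ge b$. Fix $d\in\{1,\dots,h\}$. If $\alpha_{r+d}\notin D_{r-1}\cup\{0\}$, then some site appears in the sequence $(\alpha_t)$ for the first time during $[r,r+d]$. Each site accounts for at most $d+1$ values of $r$, so this happens for at most $(d+1)K_{h+d}$ values of $r\le h$. Averaging Claim~\ref{c:fresh} over $r=1,\dots,h$ gives
\[
18\delta+4\epsilon\ \ge\ \sum_{d=1}^h\epsilon\gamma^{d-1}\Big(1-\frac{(d+1)K_{h+d}}h\Big)_+ .
\]
The right-hand side does not depend on the rule. For each fixed $d$, we have $K_{h+d}/h\to\lambda\epsilon$ as $T\to\infty$. By Fatou's lemma, the lower limit of the right-hand side is at least
\[
\sum_{d\ge1}\epsilon\gamma^{d-1}\big(1-\lambda\epsilon(d+1)\big)_+\ \ge\ \sum_{n\ge0}\epsilon\gamma^n(1-\lambda\epsilon n)_+-2\epsilon .
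\]
If $n$ has the geometric distribution $\epsilon\gamma^n$, then $\Pr(\epsilon n\ge y)\le e^{-y}$ for all $y\ge0$. For $\lambda>0$, the last sum is therefore at least
\[
\int_0^\infty e^{-y}(1-\lambda y)_+\,dy=1-\lambda\big(1-e^{-1/\lambda}\big)\ge\frac1{1+2\lambda},
\]
where we used $e^{-z}\ge(2-z)/(2+z)$ with $z=1/\lambda$. For $\lambda=0$ the sum equals $1$. In both cases,
\[
18\liminf_{T\to\infty}\big(1-\PoA^{\rm tr}_T\big)+6\epsilon\ \ge\ \frac1{1+2\lambda},
\]
which completes the proof of Theorem~\ref{t3}.\qed

\end{document}
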